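# A short convergence proof for an inexact Newton-type method for the absolute value equation $Ax-|x|=b$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (Appl. Math. 69 (2024), 49–66) introduced an inexact Newton-type method for the absolute value equation $Ax-|x|=b$. That paper shows that the method converges globally if the interval matrix $[A-I,A+I]$ is regular, and superlinearly if, in addition, the relative tolerances of the linear solves tend to zero. We give a short, self-contained proof of both results. One elementary inequality for the Euclidean norm in the plane yields a lower bound for the step-size and also the local rate. The proof uses no subsequences, generalized Jacobians or semismoothness, and it does not assume that a solution exists.

*Keywords:* absolute value equation; inexact Newton method; smoothing; regular interval matrix; superlinear convergence

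*MSC 2020:* 90C33, 65H10

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x\in\mathbb R^n$ such that

$$Ax-|x|=b, \tag{1.1}$$

where $|x|$ is taken componentwise. Much of its interest comes from its equivalence with the linear complementarity problem [10].

Several Newton-type methods are known for (1.1). Mangasarian [9] obtained linear convergence of a generalized Newton method when $\|A^{-1}\|<\frac14$. Bello Cruz et al. [1] did so for an inexact version with small tolerance when $\|A^{-1}\|<\frac13$. Caccetta et al. [3] obtained global and quadratic convergence of a smoothing Newton method when $\|A^{-1}\|<1$.

The interval matrix $[A-I,A+I]$ consists of the matrices $A-\operatorname{diag}(d_i)$ with $d\in[-1,1]^n$. It is *regular* if all of them are nonsingular, which is a weaker condition than those above. Under this condition, Tang ([13], Theorems 2.1, 3.1 and 3.2) proved that an inexact smoothing Newton method is well-defined and globally convergent, and that it converges superlinearly if its tolerances tend to zero.

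The proof in [13] first shows that the iterates are bounded, by normalizing an unbounded subsequence. It then extracts convergent subsequences of iterates and directions, and treats two cases for the step-sizes. This part uses a lemma on sequences ([8], Lemma 2.2) and a local bound for inverse Jacobians ([12], Proposition 3.1). The local part imports the nonsingularity of Clarke's generalized Jacobian ([14], Theorem 2.4) and semismoothness ([7], Proposition 2.2), and refers to the proof of Theorem 8 in [11] for the final estimates. Chen et al. [4] analyse a related exact method along similar lines.

In this paper we prove the three theorems of [13] without invoking any of these results. The global argument is as follows. Each step-size $\alpha_k$ is at least a fixed multiple of the smoothing parameter $\varepsilon_k$, while $\varepsilon_{k+1}\ge(1-\alpha_k)\varepsilon_k$. These two facts force $\sum\alpha_k=\infty$, so the line search drives the residual to zero. The inequality that bounds the step-size gives the local rate when it is applied at the solution.

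Several ingredients have precedents, although we prove everything that we use. Lemma 2.1 adapts the error bound of Zamani and Hladík ([15], Theorem 2.1) to the smoothed equation. Bounding step-sizes through the curvature of a smoothing function is familiar from noninterior path-following; see Burke and Xu [2]. The vanishing of the linearization error at the origin, used in Lemma 2.2, appears in the proof of Proposition 3.1 in [4]. Deducing convergence of residuals from a divergent series of relative reductions is an idea of Eisenstat and Walker [6], and the exponential bound for the nonmonotone line search follows Li and Fukushima [8]. The local argument has the classical form found in [5], [11]. Our contribution is to link $\alpha_k$ and $\varepsilon_k$ as above and to reduce the whole analysis to two elementary lemmas.

Section 2 contains the two lemmas, the algorithm and the step-size bound. Section 3 proves convergence, and Section 4 concludes.

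Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb R_{++}=(0,\infty)$. For $w=(\varepsilon,x)\in\mathbb R\times\mathbb R^n$ we write $w_{[i]}:=(\varepsilon,x_i)\in\mathbb R^2$, $i=1,\dots,n$.

## 2. The inexact Newton-type method

As in [13], for $w=(\varepsilon,x)$ put

$$E(w):=Ax-\big(\|w_{[1]}\|,\dots,\|w_{[n]}\|\big)^\top-b,\qquad F(w):=\begin{pmatrix}\varepsilon\\E(w)\end{pmatrix},\qquad \psi(w):=\|F(w)\|^2 .$$

The zeros of $F$ are exactly the points $(0,x)$ with $x$ a solution of (1.1), and $F$ is smooth on $\mathbb R_{++}\times\mathbb R^n$.

**Lemma 2.1.** *If $[A-I,A+I]$ is regular, then there is a constant $L\ge1$ such that*

$$L^{-1}\|w-z\|\le\|F(w)-F(z)\|\le L\|w-z\|\qquad\text{for all } w,z\in\mathbb R^{1+n}, \tag{2.1}$$

*and $F'(w)$ is nonsingular with $\|F'(w)^{-1}\|\le L$ for all $w\in\mathbb R_{++}\times\mathbb R^n$.*

*Proof.* For points $p_i=(a_i,d_i)$, $i=1,\dots,n$, of the closed unit disc, let

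$$J(p):=\begin{pmatrix}1&0\\-a&A-\operatorname{diag}(d_i)\end{pmatrix}.$$

These matrices are nonsingular and form a compact set. Hence some $L\ge1$ bounds all $\|J(p)\|$ and $\|J(p)^{-1}\|$. The claim about $F'(w)$ follows because $F'(w)=J(p)$ with $p_i=w_{[i]}/\|w_{[i]}\|$. For (2.1), take

$$p_i=\frac{w_{[i]}+z_{[i]}}{\|w_{[i]}\|+\|z_{[i]}\|},$$

or $p_i=0$ if the denominator vanishes. Then $\|p_i\|\le1$ and $\|w_{[i]}\|-\|z_{[i]}\|=p_i^\top(w_{[i]}-z_{[i]})$, so $F(w)-F(z)=J(p)(w-z)$. □

**Lemma 2.2.** *Let $w\in\mathbb R_{++}\times\mathbb R^n$, $z\in\mathbb R^{1+n}$ and $\mu>0$. If $\|w_{[i]}\|\ge\mu$ for every $i$ with $z_{[i]}\ne0$, then*

$$\|F(z)-F(w)-F'(w)(z-w)\|\le\frac{\sqrt n}{2\mu}\,\|z-w\|^2 .$$

*Proof.* The affine part of $F$ cancels, so the vector on the left is $-(0,\rho_1,\dots,\rho_n)^\top$, where, with $u=w_{[i]}$ and $v=z_{[i]}$,

$$\rho_i=\|v\|-\|u\|-\frac{u^\top(v-u)}{\|u\|}=\|v\|-\frac{u^\top v}{\|u\|}\ge0 .$$

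If $v=0$, then $\rho_i=0$. Otherwise $\|u\|\ge\mu$, and

$$2\mu\rho_i\le2\|u\|\|v\|-2u^\top v\le\|v-u\|^2\le\|z-w\|^2 .\qquad\square$$

We now recall the method.

**Algorithm 2.1** (Tang [13]).

*Step 0.* Take $\delta,\gamma,\eta,t\in(0,1)$ with $t<2(1-\gamma-\eta)$, tolerances $\eta_k\in[0,\eta]$, and numbers $\theta_k\ge0$ with $\sum_{k\ge0}\theta_k\le\theta<\infty$. Take $w^0=(\varepsilon_0,x^0)$ with $\varepsilon_0\ge\gamma$ and $x^0\in\mathbb R^n$, and put $k:=0$.

*Step 1.* Stop if $x^k$ solves (1.1). Otherwise put $\tau_k:=\gamma\min\{1,\psi(w^0),\dots,\psi(w^k)\}$.

*Step 2.* Find any $\Delta w^k=(\Delta\varepsilon_k,\Delta x^k)$ with

$$\Delta\varepsilon_k=\tau_k-\varepsilon_k,\qquad\|E(w^k)+E'(w^k)\Delta w^k\|\le\eta_k\|E(w^k)\| .$$

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$\psi(w^k+\alpha\Delta w^k)\le(1+\theta_k-t\alpha)\psi(w^k). \tag{2.2}$$

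*Step 4.* Put $w^{k+1}=(\varepsilon_{k+1},x^{k+1}):=w^k+\alpha_k\Delta w^k$, increase $k$ by one, and return to Step 1.

In [13] it is also required that $\gamma+\eta>\frac12$, which we do not need. The sign of $\theta_k$ is left implicit there, and the proofs use $\theta_k>0$; we allow $\theta_k=0$ as well. A run that stops has solved (1.1), so in Section 3 we consider infinite runs, as [13] does.

With $L$ from Lemma 2.1, we write

$$f_k:=\|F(w^k)\|,\qquad\sigma:=1-\gamma-\eta,\qquad C:=2\sqrt n\,L^2,\qquad c:=\frac{2\sigma-t}{1+2C}\in(0,1).$$

**Theorem 2.1.** *If $[A-I,A+I]$ is regular, then Algorithm 2.1 is well-defined. At every iteration $\varepsilon_k\ge\tau_k>0$ and*

$$\alpha_k\ge\delta c\,\varepsilon_k/f_k . \tag{2.3}$$

*Proof.* We have $\varepsilon_0\ge\gamma\ge\tau_0>0$. Suppose that $\varepsilon_k\ge\tau_k>0$. Step 2 is equivalent to

$$F'(w^k)\Delta w^k=-F(w^k)+q^k,\qquad q^k=(\tau_k,r^k),\qquad\|r^k\|\le\eta_k\|E(w^k)\| . \tag{2.4}$$

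By Lemma 2.1 this can be solved, for instance with $r^k=0$. Since $\min\{1,f_k^2\}\le f_k$, every solution satisfies

$$\|q^k\|\le\gamma\min\{1,f_k^2\}+\eta_kf_k\le(1-\sigma)f_k,\qquad\|\Delta w^k\|\le2Lf_k . \tag{2.5}$$

Let $0<\alpha\le c\,\varepsilon_k/f_k$. Then $\alpha\le c<1$, because $\varepsilon_k\le f_k$. Lemma 2.2 with $\mu=\varepsilon_k$, together with (2.4) and (2.5), gives

$$\|F(w^k+\alpha\Delta w^k)\|\le(1-\alpha)f_k+\alpha\|q^k\|+\frac{C\alpha^2f_k^2}{\varepsilon_k}\le\big(1-(\sigma-Cc)\alpha\big)f_k .$$

By the choice of $c$ we have $\sigma-Cc=\frac12(t+c)\in(0,1)$. Squaring therefore yields

$$\psi(w^k+\alpha\Delta w^k)\le\big(1-(t+c)\alpha+\alpha^2\big)\psi(w^k)\le(1-t\alpha)\psi(w^k).$$

So (2.2) holds for all such $\alpha$. The interval $(\delta c\,\varepsilon_k/f_k,\;c\,\varepsilon_k/f_k]$ contains one of $\delta,\delta^2,\dots$, hence $\alpha_k$ exists and satisfies (2.3). Finally,

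$$\varepsilon_{k+1}=(1-\alpha_k)\varepsilon_k+\alpha_k\tau_k\ge\tau_k>0 . \tag{2.6}$$

Thus $\psi(w^{k+1})>0$ and $0<\tau_{k+1}\le\tau_k\le\varepsilon_{k+1}$, which completes the induction. □

## 3. Convergence analysis

### 3.1. Global convergence

**Theorem 3.1** (Global convergence). *Assume that $[A-I,A+I]$ is regular, and let $\{w^k\}$ be an infinite run of Algorithm 2.1. Then $\psi(w^k)\to0$, the map $F$ has exactly one zero $w^*=(0,x^*)$, and $w^k\to w^*$. In particular, $\{w^k\}$ is bounded and its only accumulation point solves $F(w)=0$.*

*Proof.* By (2.2) and the inequality $1+s\le\mathrm e^s$,

$$\psi(w^k)\le\psi(w^0)\exp\Big(\theta-t\sum_{j<k}\alpha_j\Big). \tag{3.1}$$

Hence $\{f_k\}$ is bounded, and (2.3) gives $\alpha_k\ge\kappa\varepsilon_k$ for all $k$, with a constant $\kappa>0$.

Suppose that $\sum\alpha_j<\infty$, and choose $m$ with $\sum_{j\ge m}\alpha_j\le\frac12$. By (2.6), $\varepsilon_{j+1}\ge(1-\alpha_j)\varepsilon_j$. So for all $k>m$,

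$$\alpha_k\ge\kappa\varepsilon_k\ge\kappa\varepsilon_m\prod_{j=m}^{k-1}(1-\alpha_j)\ge\kappa\varepsilon_m\Big(1-\sum_{j=m}^{k-1}\alpha_j\Big)\ge\frac{\kappa\varepsilon_m}{2}>0 ,$$

which is impossible for a summable sequence. Thus $\sum\alpha_j=\infty$, and (3.1) gives $\psi(w^k)\to0$.

By (2.1), $\|w^k-w^j\|\le L(f_k+f_j)$, so $\{w^k\}$ is a Cauchy sequence. Its limit is a zero of $F$ by continuity, and (2.1) shows that there is no other zero. □

### 3.2. Local superlinear convergence

**Theorem 3.2** (Local superlinear convergence). *In the setting of Theorem 3.1, assume also that $\eta_k\to0$. Then there is a constant $M$ such that, for all large $k$, we have $\alpha_k=1$ and*

$$\|w^{k+1}-w^*\|\le M\big(\|w^k-w^*\|+\eta_k\big)\|w^k-w^*\| .$$

*In particular, $\|w^{k+1}-w^*\|=o(\|w^k-w^*\|)$. If $\eta_k=O(f_k)$, the convergence is quadratic.*

*Proof.* Put $e_k:=\|w^k-w^*\|$. Then $e_k\to0$, and $L^{-1}e_k\le f_k\le Le_k$ by (2.1). If $w^*_{[i]}\ne0$, the positive sequence $\|w^k_{[i]}\|$ has a positive limit. Hence Lemma 2.2 applies to $w=w^k$ and $z=w^*$ with some $\mu>0$ independent of $k$. By (2.4) and $F(w^*)=0$,

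$$F'(w^k)(w^k+\Delta w^k-w^*)=q^k+\big[F(w^*)-F(w^k)-F'(w^k)(w^*-w^k)\big].$$

Lemmas 2.1 and 2.2 and the first inequality in (2.5) now give

$$\|w^k+\Delta w^k-w^*\|\le L\Big(\gamma f_k^2+\eta_kf_k+\frac{\sqrt n}{2\mu}e_k^2\Big)\le M(e_k+\eta_k)e_k \tag{3.2}$$

for a constant $M$. Using (2.1) again,

$$\|F(w^k+\Delta w^k)\|\le L^2M(e_k+\eta_k)f_k\le\sqrt{1-t}\,f_k$$

for all large $k$. For these $k$ the test (2.2) accepts $\alpha=1$, and (3.2) is the required estimate. The last assertion follows from $f_k\le Le_k$. □

## 4. Conclusions

Theorems 2.1, 3.1 and 3.2 contain the theorems with the same numbers in [13], and their proofs rest only on Lemmas 2.1 and 2.2. Regularity of $[A-I,A+I]$ enters once, to provide the constant $L$. Under this hypothesis the argument also gives the explicit step-size bound (2.3) and convergence of the whole sequence without assuming $\eta_k\to0$. It covers the monotone line search $\theta_k\equiv0$ and does not need the restriction $\gamma+\eta>\frac12$. The iteration itself is unchanged, and we refer to [13] for its numerical performance.
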